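\documentclass[a4paper,12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\allowdisplaybreaks

\title{Global Convergence of Fully Symmetric PCA Learning Rules without Back-Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fully symmetric learning rules for principal component analysis (PCA) treat all $m$ units alike. Möller derived such rules from the sum of the squared projected variances. He showed that, for distinct eigenvalues, the local maxima of this function on the Stiefel manifold lie at the principal eigenvectors. He left open whether the rules converge to these maxima, and whether the weights have to be projected back onto the manifold.

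Here we answer both questions for a two-parameter family which contains his short rules. For every covariance matrix of rank at least $m$, and from almost every initial matrix in $\RR^{n\times m}$, the rules N2S and NSE converge to orthonormal principal eigenvectors. Neither back-projection nor distinct eigenvalues are needed. For positive definite covariance matrices we also determine all fixed points and the exact exponential rate. The accelerated rule M2S with weight factor $\alpha\ge0$ converges to principal eigenvectors from almost every initial matrix if and only if $(m-1)\alpha\le1$. Above this threshold, an open set of solutions diverges in finite time. Another member of the family has the asymptotic speed of M2S and no such threshold.
\end{abstract}

\tableofcontents

\section{Introduction}

Symmetric neural networks for principal subspace analysis go back to the subspace rule of \citet{Oja89}. \citet{Xu93} obtained the individual eigenvectors by giving each unit its own fixed weight factor. The global behavior of these rules is well understood. For Oja's rule see \citet{Yan94}, \citet{Wyatt95} and, more recently, \citet{Tsuzuki25}. \citet{YHS01} proved that Xu's rule is a gradient flow on the entire weight space, so that every solution converges. \citet{Yoshizawa26} describes its fixed points for repeated eigenvalues.

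\citet{Moeller20a} removed the fixed weight factors by maximizing
\begin{equation}\label{eq_J}
J(W)=\frac14\sum_{j=1}^m (w_j^TCw_j)^2
\end{equation}
on the Stiefel manifold $W^TW=I$, where $C$ is the covariance matrix. His main result is that, if the eigenvalues of $C$ are positive and distinct, $J$ has local maxima only at the principal eigenvectors, in arbitrary order. His central learning rule, N2S, is
\begin{equation}\label{eq_N2S}
\dot W=CWD-WDW^TCW,\qquad D=\dg\{W^TCW\}.
\end{equation}
He lists the convergence of the rules and their behavior away from the manifold among the major unresolved issues. In a second report \citep{Moeller20b} he introduced the faster rule M2S and noted that it may have additional fixed points.

The closest convergence results known to us concern square, exactly orthogonal weight matrices. There, (\ref{eq_N2S}) becomes the isospectral flow of \citet{Chu90}. Its critical manifolds were described by \citet{Chen14} for generic spectra. \citet{Li26} prove convergence from almost every rotation matrix for distinct eigenvalues, but return to fixed weight factors when they treat fewer components. The argument of \citet{YHS01} does not carry over to (\ref{eq_N2S}), since both its potential and its metric require $D$ to be constant.

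Our goal is a convergence theorem for the fully symmetric rules on the entire weight space. For (\ref{eq_N2S}) and any positive definite $C$, we prove that every solution converges to a fixed point, and that outside a closed null set of initial matrices the limit consists of orthonormal principal eigenvectors. The proof splits the rule into a subspace term and a rotation term.\footnote{The related idea of assembling a PCA flow from flows on several orbit spaces is due to \citet{Absil07}.} The known potential of Oja's rule is not changed by the rotation term, and it decreases under the subspace term whenever a certain gain matrix is positive semidefinite. For M2S this condition turns out to be necessary as well. A difficulty which does not arise with fixed weight factors is that the gain of a unit vanishes together with its weight vector. Some undesired fixed points therefore have no unstable eigenvalue and need a separate argument.

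Section \ref{sec_rules} introduces the family of rules, and section \ref{sec_fp} determines its fixed points. In section \ref{sec_conv} we prove convergence of the solutions (Theorem \ref{thm_all}). Section \ref{sec_behavior} identifies the typical limit and the rate; this is our main result (Theorem \ref{thm_main}). Section \ref{sec_large} establishes the sharp threshold for M2S and treats all weight factors on the Stiefel manifold (Theorem \ref{thm_large}). Section \ref{sec_speed} compares convergence speeds. Auxiliary lemmata are proved in the appendix.

\section{Abbreviations}

\begin{description}
\item[N2S, NSE, NL] the short rule, the embedded-gradient rule and the long rule of \citet{Moeller20a}; his rule NSC is identical to N2S
\item[M2S] the modified rule of \citet{Moeller20b}
\item[R2S] rule N2S with a weighted rotation term, introduced below
\end{description}

\section{Notation}

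The $n\times n$ matrix $C$ is symmetric with eigenvalues $\lambda_1\ge\ldots\ge\lambda_n>0$. Singular $C$ is treated in section \ref{sec_consequences}. The weight matrix $W$ has columns $w_1,\ldots,w_m\in\RR^n$, where $1\le m\le n$. We call $W$ a \emph{principal frame} if its columns are orthonormal eigenvectors belonging to $\lambda_1,\ldots,\lambda_m$, in any order.

We write $\langle A,B\rangle=\tr\{A^TB\}$ and $\|A\|^2=\langle A,A\rangle$. The operator $\dg$ sets the off-diagonal elements to zero, $\preceq$ is the semidefinite order, and $\one\in\RR^m$ is the vector of ones. Given a parameter $\alpha\ge0$, the following $m\times m$ matrices are functions of $W$:
\begin{align*}
H&=W^TCW, & D&=\dg\{H\}=\diag\{d_j\},\\
K&=HD-DH, & N&=(1+\alpha)D-\alpha H.
\end{align*}
The matrix $K$ is skew-symmetric with elements $K_{jk}=H_{jk}(d_k-d_j)$. We also use
\[
X=C^{1/2}W,\qquad P=XX^T,\qquad R=C-P,\qquad L=\|R\|^2,
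\]
so that $H=X^TX$. A bar marks values at a reference point $\bar W$. The letter $c$ stands for positive constants which may change from line to line. Null sets refer to Lebesgue measure.

$\cG$ is the compact group of orthogonal $n\times n$ matrices which commute with $C$. The \emph{orbit} of $W$ is $\cG W$. The functions $H$ and $L$ are constant on orbits. If the eigenvalues are distinct, $\cG$ only changes the signs of eigenvectors and all orbits are finite.

\section{Objective Functions and Learning Rules}\label{sec_rules}

\subsection{Objective Functions}

The modified objective function of \citet{Moeller20b} is
\begin{equation}\label{eq_Jalpha}
J_\alpha=(1+\alpha)J-\frac\alpha4\|H\|^2,\qquad \frac{\partial J_\alpha}{\partial W}=CWN.
\end{equation}
For $\alpha=0$ it equals (\ref{eq_J}). If $A$ is skew-symmetric, the derivative of $J$ in the direction $WA$ is
\begin{equation}\label{eq_dJ}
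\langle CWD,WA\rangle=\langle HD,A\rangle=\tfrac12\langle K,A\rangle.
\end{equation}
For a fixed $n\times m$ matrix $Z$, the function $\phi_Z(Q)=J(ZQ)$ on the orthogonal $m\times m$ matrices therefore has the gradient
\begin{equation}\label{eq_gradphi}
\grad\phi_Z(Q)=\tfrac12\,Q\,K(ZQ).
\end{equation}

\subsection{Special Cases}

With the time constant set to one, we study the family
\begin{equation}\label{eq_rule}
\dot W=F(W)=(CW-WH)\,N+\beta\,WK,\qquad \alpha\ge0,\quad\beta>0.
\end{equation}
The first term is Oja's subspace rule multiplied by the gain matrix $N$. The second term rotates the weight vectors among each other. Since $HN-NH=(1+\alpha)K$, the family contains these rules:
\begin{align*}
\text{N2S:}\quad&\dot W=CWD-WDH && (\alpha=0,\ \beta=1)\\
\text{NSE:}\quad&\dot W=CWD-\tfrac12W(HD+DH) && (\alpha=0,\ \beta=\tfrac12)\\
\text{M2S:}\quad&\dot W=CWN-WNH && (\beta=1+\alpha)\\
\text{R2S:}\quad&\dot W=(CW-WH)D+\beta WK && (\alpha=0).
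\end{align*}
We have $F(GW\Xi)=GF(W)\Xi$ for all $G\in\cG$ and all signed permutation matrices $\Xi$.

In sections \ref{sec_fp} to \ref{sec_behavior} we assume
\begin{equation}\label{eq_cond}
(m-1)\,\alpha\le1.
\end{equation}
We speak of the \emph{boundary case} if equality holds, which implies $m\ge2$. For N2S, NSE and R2S, the inequality is always strict.

\section{Fixed Points of the Learning Rules}\label{sec_fp}

\subsection{Gain Matrix}

Let $X\ne0$ and let $s_2$ be its second singular value, with $s_2=0$ for $m=1$. Write $X=UD^{1/2}$, where each column of $U$ is a unit vector or zero. Then
\[
H=D^{1/2}U^TUD^{1/2},\qquad N=D^{1/2}\left[(1+\alpha)I-\alpha U^TU\right]D^{1/2}.
\]
The trace of $U^TU$ is at most $m$. Since $d_j\le\|X\|^2$, its second eigenvalue is at least $s_2^2/\|X\|^2$. Its largest eigenvalue is thus at most $m-s_2^2/\|X\|^2$, and
\begin{equation}\label{eq_gain}
H\preceq mD,\qquad
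N\succeq\left[1-(m-1)\alpha+\frac{\alpha s_2^2}{\|X\|^2}\right]D.
\end{equation}
In particular, $N\succeq0$ for every $W$.

\subsection{Lyapunov Function}

Multiplication of (\ref{eq_rule}) by $C^{1/2}$ gives
\begin{equation}\label{eq_X}
\dot X=RXN+\beta XK.
\end{equation}
The rotation term cancels in $\dot P=\dot XX^T+X\dot X^T$, and we obtain
\[
\dot R=-RS-SR\qquad\text{with}\qquad S=XNX^T\succeq0.
\]
Hence, for all $k\ge1$,
\begin{equation}\label{eq_powers}
\frac{d}{dt}\tr\{R^{2k}\}=-4k\tr\{R^kSR^k\}\le0.
\end{equation}
The case $k=1$ reads\footnote{Up to constants, $L$ is the potential of Oja's rule; see \citet{Wyatt95} and \citet{YHS01}. Gradient flows for the distance from a matrix to the matrices of fixed rank were studied by \citet{Helmke93}.}
\begin{equation}\label{eq_Ldot}
\dot L=-4\,\|RXN^{1/2}\|^2.
\end{equation}
It follows that $\|P(t)\|\le\|C\|+\|R(0)\|$. Every solution is therefore bounded and exists for all $t\ge0$. From (\ref{eq_dJ}) we also get
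\begin{equation}\label{eq_Jdot}
\dot J=\langle XD,RXN\rangle+\frac\beta2\|K\|^2.
\end{equation}

\subsection{Solution of the Fixed-Point Equation}\label{sec_fp_solution}

Let $\cS$ be the set of all $W$ with $RX=0$, that is, with $CW=WH$. On $\cS$ we have $CP=P^2$. Thus $P=C\Pi$, where $\Pi$ is the orthogonal projector onto the range of $P$. Since $P$ is symmetric, $\Pi$ commutes with $C$, and $WW^T=C^{-1/2}PC^{-1/2}=\Pi$. Conversely, if $WW^T$ is a projector which commutes with $C$, then $WH=CWW^TW=CW$. So
\begin{equation}\label{eq_S}
\cS=\{W:\ WW^T\text{ is an orthogonal projector commuting with }C\}.
\end{equation}
Further, let $\cE$ be the set of matrices whose columns all agree up to sign.

By (\ref{eq_Ldot}), $\dot L=0$ is equivalent to $RXN=0$. If (\ref{eq_cond}) is strict or $X$ has rank at least two, then $N\succeq cD$ by (\ref{eq_gain}). In this case $\dot L=0$ implies $RXD^{1/2}=0$, and hence $RX=0$, because $d_j$ vanishes only for a zero column.

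It remains to consider the boundary case with $X=ph^T$, $p\ne0$, $\|h\|=1$. Here $N=\alpha(mD-H)$ and
\[
RXN=(Rp)(Nh)^T,\qquad (Nh)_j=\alpha\|p\|^2\,h_j\,(mh_j^2-1).
\]
This vanishes if and only if $Rp=0$ or all $h_j^2$ equal $1/m$. Altogether,
\begin{equation}\label{eq_zero}
\{\dot L=0\}=\{RXN=0\}=
\begin{cases}\cS&\text{if }(m-1)\alpha<1,\\ \cS\cup\cE&\text{if }(m-1)\alpha=1.\end{cases}
\end{equation}

At a fixed point we have $\dot L=0$ and $\dot J=0$, so $RXN=0$ and, by (\ref{eq_Jdot}), $K=0$. The converse is clear from (\ref{eq_X}). In summary, the fixed points are the matrices in $\cS$ with $K=0$ and, in the boundary case only, the matrices in $\cE$ (where $K=0$ holds automatically).

\section{Convergence of the Solutions}\label{sec_conv}

\subsection{Preparatory Considerations}

We fix a solution and denote its set of limit points for $t\to\infty$ by $\Omega$. This set is non-empty, compact, connected and invariant. By (\ref{eq_powers}), each $\tr\{R^{2k}\}$ is constant on $\Omega$. In particular, $L$ has a constant value $L_\infty$ there, and $\Omega$ lies in the set (\ref{eq_zero}).

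On $\cS\cup\cE$, the second singular value of $W$ is $0$ or $1$. By connectedness, the rank is either at least two on all of $\Omega$ or at most one on all of $\Omega$. We call the solution \emph{exceptional} if we are in the boundary case and the rank on $\Omega$ is at most one. Otherwise we call it \emph{regular}.

\subsection{Regular Solutions}

Here $\Omega\subset\cS$, and (\ref{eq_gain}) gives $H\preceq cN$ for all large $t$. We cover $\Omega$ by finitely many of the neighborhoods in \textbf{Lemma \ref{lem_bound}}. For large $t$ this yields
\[
0\le L-L_\infty\le c\|RP\|^2=c\tr\{RXHX^TR\}\le c\|RXN^{1/2}\|^2=-c\dot L.
\]
Thus $L-L_\infty$ decays exponentially. Since $N$ is bounded, (\ref{eq_Ldot}) and the Cauchy--Schwarz inequality give
\[
\int_t^{t+1}\|RXN\|\,ds\le c\,(L(t)-L_\infty)^{1/2}.
\]
So $\int_t^\infty\|RXN\|\,ds$ decays exponentially as well.

We now separate the rotation. Let $Q(t)$ solve $\dot Q=\beta QK(W(t))$ with $Q(0)=I$. This matrix is orthogonal, and $Z=WQ^T$ satisfies
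\[
\dot Z=C^{-1/2}RXNQ^T.
\]
Hence $Z$ converges exponentially to a matrix $Z_\infty$. With $W=ZQ$ and (\ref{eq_gradphi}),
\[
\dot Q=\beta QK(ZQ)=2\beta\grad\phi_{Z_\infty}(Q)+O(\|Z-Z_\infty\|).
\]
By \textbf{Lemma \ref{lem_loj}}, $Q$ converges. Therefore $W=ZQ$ converges, and its limit is a fixed point.

\subsection{Exceptional Solutions}

The values $\tr\{R^{2k}\}$ determine the eigenvalues of $R$ up to their signs. Only finitely many characteristic polynomials of $R$ can therefore occur on $\Omega$, and by connectedness only one. On $\Omega$ we can write $X=ph^T$ with $\|h\|=1$. If $p_\lambda$ is the component of $p$ in the eigenspace of $\lambda$, then
\[
\det\{zI-R\}=\det\{zI-C\}\left(1+\sum_\lambda\frac{\|p_\lambda\|^2}{z-\lambda}\right).
\]
Thus all $\|p_\lambda\|$ are constant on $\Omega$, which means that $p\in\cG p_0$ for a fixed vector $p_0$. If $p_0=0$, then $\Omega=\{0\}$.

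Let $p_0\ne0$. Since $H=\|p_0\|^2hh^T$, we have $K=0$ if and only if the non-zero elements of $h$ have equal absolute values. There are finitely many such $h$, so $J$ takes finitely many values on $\Omega\cap\{K=0\}$.

Suppose that $\liminf J<\limsup J$ along the solution, and choose a number $b$ in between which is none of these values. There are times $t_k\to\infty$ with $J=b$ and $\dot J\le0$. Since $RXN\to0$, equation (\ref{eq_Jdot}) shows that a limit point of $W(t_k)$ has $K=0$ and $J=b$, a contradiction.

So $J$ is constant on $\Omega$. By invariance and (\ref{eq_Jdot}), $K=0$ on $\Omega$. Hence $\Omega$ consists of fixed points and lies in finitely many orbits. Being connected, it lies in one.

\subsection{Summary}

\begin{theorem}\label{thm_all}
Let $C$ be positive definite, $\beta>0$, $\alpha\ge0$ and $(m-1)\alpha\le1$. Every solution of (\ref{eq_rule}) exists for all $t\ge0$, is bounded, and approaches a single orbit of fixed points. If $(m-1)\alpha<1$, or if the eigenvalues of $C$ are distinct, every solution converges to a single fixed point.
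\end{theorem}

\section{Behavior of the Learning Rules at the Fixed Points}\label{sec_behavior}

\subsection{Introduction}

We call a fixed point \emph{linearly unstable} if the Jacobian $F'(\bar W)$ has a positive eigenvalue. By section \ref{sec_fp_solution}, three kinds of fixed points have to be examined: those in $\cS$ with non-diagonal $\bar H$, the non-zero matrices in $\cE$ in the boundary case, and those in $\cS$ with diagonal $\bar H$.

\subsection{Non-Diagonal Fixed Points}

Let $\bar K=0$ and $\bar H_{jk}\ne0$ for some $j\ne k$. Then $\bar d_j=\bar d_k$. A rotation $Q_\theta$ of columns $j$ and $k$ by the angle $\theta$ changes these two values to $\bar d_j\pm\bar H_{jk}\sin2\theta$. Hence\footnote{This is the plane rotation of Jacobi's method. It is used for the same purpose, with $m=n$, by \citet{Li26}.}
\begin{equation}\label{eq_givens}
J(\bar WQ_\theta)=J(\bar W)+\tfrac12\bar H_{jk}^2\sin^22\theta.
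\end{equation}
The Hessian of $\phi_{\bar W}$ at its critical point $I$ thus has an eigenvalue $\nu>0$, with a skew-symmetric eigenvector $A$. We have $\bar WA\ne0$, since otherwise $J(\bar We^{\theta A})$ would be constant.

If $\bar W\in\cS$, then $\bar WQ\in\cS$ for all orthogonal $Q$, and (\ref{eq_gradphi}) gives
\[
F(\bar WQ)=2\beta\,\bar W\grad\phi_{\bar W}(Q).
\]
Differentiating at $Q=I$, we get $F'(\bar W)[\bar WA]=2\beta\nu\,\bar WA$. So $\bar W$ is linearly unstable.

\subsection{Fixed Points with Equal Columns}

Consider the boundary case, where $N=\alpha(mD-H)$, and let $0\ne\bar W\in\cE$. After sign changes of columns, $\bar X=x\one^T$. With $d=\|x\|^2>0$,
\[
\bar D=dI,\qquad \bar N=\alpha d\,(mI-\one\one^T),\qquad \bar R=C-mxx^T.
\]
We linearize (\ref{eq_X}) in the directions $\delta X=z\eta^T$, where $\eta\ne0$ is a fixed vector orthogonal to $\one$. With $g=x^Tz$ we find
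\begin{gather*}
\delta R=0,\qquad \delta H=g(\one\eta^T+\eta\one^T),\qquad \delta D=2g\diag\{\eta_j\},\\
\delta(XN)=\alpha m\,(dz+gx)\,\eta^T,\qquad \delta(XK)=2mdg\,x\eta^T.
\end{gather*}
These directions therefore form an invariant subspace, on which
\[
\dot z=m\left[\alpha C+(\beta-\alpha m)xx^T\right]\left(dI+xx^T\right)z.
\]
The second matrix factor is positive definite, so the product is similar to a symmetric matrix which is congruent to the first factor. The quadratic form of the first factor is positive on the non-zero vectors orthogonal to $x$. Such vectors exist since $n\ge m\ge2$. So $\bar W$ is linearly unstable.

\subsection{Diagonal Fixed Points}\label{sec_diag}

Let $\bar W\in\cS$ with $\bar H=\bar D$. Then $C\bar w_j=\bar d_j\bar w_j$, and $\bar W^TC\bar W=\bar D$ shows that the non-zero columns are orthonormal. Such a matrix is determined up to $\cG$ by $\bar d_1,\ldots,\bar d_m$. These fixed points thus form finitely many orbits.

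After a permutation of columns, $\bar W=(v_1,\ldots,v_r,0,\ldots,0)$ with $0\le r\le m$. Here $V=(v_1,\ldots,v_n)$ is an orthonormal eigenbasis with eigenvalues $\mu_1,\ldots,\mu_n$, not necessarily sorted. We have $\bar d_j=\mu_j$ for $j\le r$ and $\bar d_j=0$ otherwise. Since $\bar N=\bar D$ and $C\bar W=\bar W\bar H$, the linearization does not depend on $\alpha$:
\[
\delta F=(C\,\delta W-\delta W\bar D-\bar W\delta H)\bar D+\beta\bar W(\delta H\,\bar D-\bar D\,\delta H).
\]
With $\delta W=V\Delta$ it becomes
\begin{align*}
\dot\Delta_{ij}&=\bar d_j(\mu_i-\bar d_j)\Delta_{ij} &&(i>r),\\
\dot\Delta_{ij}&=\bar d_j(\mu_i-\bar d_j)\Delta_{ij}
-\left[\bar d_j+\beta(\mu_i-\bar d_j)\right](\mu_i\Delta_{ij}+\bar d_j\Delta_{ji}) &&(i\le r).
\end{align*}
Only the pairs $\Delta_{ij},\Delta_{ji}$ with $i<j\le r$ are coupled. Their sum $s$ obeys $\dot s=-(\mu_i^2+\mu_j^2)s$, and for $s=0$ we get $\dot\Delta_{ij}=-\beta(\mu_i-\mu_j)^2\Delta_{ij}$. The complete list of eigenvalues is
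\begin{equation}\label{eq_spectrum}
\begin{array}{ll}
-2\mu_j^2 & (i=j\le r)\\
-(\mu_i^2+\mu_j^2)\ \text{ and }\ -\beta(\mu_i-\mu_j)^2\qquad & (i<j\le r)\\
\mu_j(\mu_i-\mu_j) & (j\le r<i)\\
-\beta\mu_i^2 & (i\le r<j)\\
0 & (i>r,\ j>r).
\end{array}
\end{equation}
The tangent space $T$ of the orbit consists of the matrices $A\bar W$, where $A$ is skew-symmetric and commutes with $C$. It is spanned exactly by the eigenvectors with eigenvalue zero in the second and third line, which occur for $\mu_i=\mu_j$. Let $E_0$ be the space belonging to the last line. It is orthogonal to $T$. There are three possibilities:
\begin{enumerate}
\item If $\mu_1,\ldots,\mu_r$ are not the $r$ largest eigenvalues, the third line shows that $\bar W$ is linearly unstable.
\item If they are the largest and $r=m$, then $\bar W$ is a principal frame. Apart from the zeros belonging to $T$, all eigenvalues are negative.
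\item If they are the largest and $r<m$, we call $\bar W$ an \emph{incomplete frame}. This includes $\bar W=0$. Here $E_0\ne\{0\}$, and apart from the zeros belonging to $T\oplus E_0$, all eigenvalues are negative.
\end{enumerate}

\subsection{Incomplete Frames}\label{sec_incomplete}

At an incomplete frame, the linearization does not decide stability. We show that a solution can approach its orbit only at an exponential rate.

We pass to the slice $\Sigma\subset\bar W+T^\perp$ and the vector field $F_\Sigma$ of \textbf{Lemma \ref{lem_slice}}. (For distinct eigenvalues, this is just $F$ on a neighborhood of $\bar W$.) The Jacobian of $F_\Sigma$ has an invariant splitting $T^\perp=E_0\oplus E_-$. It vanishes on $E_0$, and its restriction $A_-$ to $E_-$ has negative eigenvalues. We fix $a<0$ larger than all of these, and write points of the slice as $\bar W+u+v$ with $u\in E_0$ and $v\in E_-$.

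The gradient of $L$ with respect to $X$ is $-4RX$, so $\bar W$ is a critical point of $L$. For $u\in E_0$ let $Y=C^{1/2}u$. Then $\bar XY^T=0$ and $\bar RY=CY$, which gives
\[
L(\bar W+u)=L(\bar W)-2\tr\{Y^TCY\}+\|YY^T\|^2.
\]
The Hessian of $L$ is thus negative definite on $E_0$. By Taylor's theorem there is a $\kappa>0$ such that, for sufficiently small $u\ne0$,
\begin{equation}\label{eq_cone}
\|v\|\le\kappa\|u\|\quad\Longrightarrow\quad L(\bar W+u+v)<L(\bar W).
\end{equation}

Since $L$ is constant on orbits, it is also non-increasing along the solutions of $F_\Sigma$. A solution which converges to $\bar W$ therefore has $L\ge L(\bar W)$ at all times. By (\ref{eq_cone}), it satisfies $\|u\|\le\|v\|/\kappa$ for large $t$. Its equation for $v$ then has the form
\[
\dot v=A_-v+O(\|v\|^2).
\]
Thus $v$, and with it $u$, is $O(e^{at})$. On the other hand, the Jacobian of $F_\Sigma$ has the eigenvalue $0>a$.

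We apply \textbf{Lemma \ref{lem_null}} with this $a$, followed by \textbf{Lemma \ref{lem_slice}}(c). It follows that the orbit has a neighborhood with this property: the initial values whose solutions remain in the neighborhood and approach the orbit form a null set.

\subsection{Global Behavior}\label{sec_global}

Let $\bar W$ be linearly unstable. By \textbf{Lemma \ref{lem_slice}} and \textbf{Lemma \ref{lem_null}} with $a=0$, its orbit has an open, $\cG$-invariant neighborhood such that only a null set of initial values stays in it forever. Countably many of these neighborhoods cover all linearly unstable fixed points. A solution which approaches an orbit of such fixed points eventually stays in one of them. The finitely many orbits of incomplete frames were treated in section \ref{sec_incomplete}.

By Theorem \ref{thm_all}, a solution which does not approach an orbit of principal frames therefore lies, at some integer time $k$, in one of countably many null sets. The time-$k$ map is a diffeomorphism onto its image, so the preimages of these sets are null. Hence almost every solution approaches an orbit of principal frames.

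Let $\bar W$ be a principal frame. By (\ref{eq_spectrum}), the largest eigenvalue of the Jacobian of $F_\Sigma$ is $-\gamma$, where $\gamma$ is the smallest \emph{positive} number among
\begin{equation}\label{eq_gamma}
2\lambda_m^2,\qquad
\beta(\lambda_j-\lambda_k)^2\quad(j<k\le m),\qquad
\lambda_j(\lambda_j-\lambda_k)\quad(j\le m<k).
\end{equation}
So the orbit attracts a neighborhood of itself, and its basin is open. In the representation $W=gy$ of \textbf{Lemma \ref{lem_slice}}, both $y-\bar W$ and $\dot g$ are $O(e^{-(\gamma-\varepsilon)t})$ for every $\varepsilon>0$. Thus $W$ converges to a single principal frame at least at this rate.

Finally, we apply \textbf{Lemma \ref{lem_null}} in the slice with $a=-\gamma-1/l$ for $l=1,2,\ldots$ and take preimages as before. This shows that only for a null set of initial values does the distance to the orbit decay at an exponential rate larger than $\gamma$.

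\subsection{Summary}

\begin{theorem}\label{thm_main}
Let $C$ be positive definite, with eigenvalues of arbitrary multiplicity. Let $1\le m\le n$, $\beta>0$, $\alpha\ge0$ and $(m-1)\alpha\le1$. For every initial matrix outside a closed null set in $\RR^{n\times m}$, the solution of (\ref{eq_rule}) converges to a principal frame $W_\infty$. For almost every initial matrix,
\[
\limsup_{t\to\infty}\frac1t\log\|W(t)-W_\infty\|=-\gamma,
\]
where $\gamma$ is the smallest positive number in (\ref{eq_gamma}). In particular, this holds for N2S, for NSE, and for R2S with any $\beta>0$.
\end{theorem}

\subsection{Consequences}\label{sec_consequences}

\paragraph{Singular covariance matrices.}
Almost every solution still converges to a principal frame if $C\succeq0$ and $\lambda_m>0$. To see this, split $W$ into its component $W'$ in the range of $C$ and its component $W''$ in the kernel. The first obeys (\ref{eq_rule}) with a positive definite covariance matrix, so Theorem \ref{thm_main} applies to it. The second obeys the linear equation $\dot W''=W''(\beta K-HN)$. Its coefficient depends only on $W'$ and tends to the negative definite matrix $-D(W'_\infty)^2$. Hence $W''\to0$.

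\paragraph{Order of the eigenvectors.}
If $\lambda_1,\ldots,\lambda_m$ are simple, there are $2^mm!$ principal frames. Let the elements of $W(0)$ be independent centered Gaussians with a common positive variance. Both this distribution and the rule are symmetric under signed permutations of columns. So each frame is the limit with probability exactly $1/(2^mm!)$.

\paragraph{Finite learning steps.}
Again let $\lambda_1,\ldots,\lambda_m$ be simple, and let $W(0)$ lie in the basin of a principal frame $\bar W$. All eigenvalues of $F'(\bar W)$ are negative. In a suitable norm, the map $W\mapsto W+hF(W)$ is therefore a contraction of a fixed ball around $\bar W$ for all small $h>0$. The exact solution reaches the interior of this ball in finite time, and for small $h$ so does its Euler approximation. Thus the discrete rule converges to $\bar W$ without back-projection for all $h$ below a bound which depends on $W(0)$.

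\section{Behavior for Large Weight Factors}\label{sec_large}

We now drop assumption (\ref{eq_cond}).

\subsection{Divergence in Finite Time}

Let $(m-1)\alpha>1$. If $v$ is a unit eigenvector with eigenvalue $\lambda$, the ansatz $W=s\,v\one^T$ turns (\ref{eq_rule}) into
\[
\dot s=\lambda^2\,[(m-1)\alpha-1]\,s^3\,(ms^2-1).
\]
For $ms^2>1$ this solution diverges in finite time, whatever the value of $\beta$. For M2S we show that the same happens on an open set.

For M2S we have $\dot X=CXN-XNH$. Let $\sigma$ be the largest eigenvalue of $H$. Since $N$ and $X^TCX$ are $O(\sigma)$,
\begin{equation}\label{eq_Hdot}
\dot H=X^TCXN+NX^TCX-2HNH=-2HNH+O(\sigma^2).
\end{equation}
Write $H=\sigma qq^T+H'$ with a unit eigenvector $q$, and let $\rho=\tr\{H'\}$, so that $\|H'\|\le\rho$. Then
\[
q^TNq=\sigma\Big[(1+\alpha)\sum_jq_j^4-\alpha\Big]+O(\rho).
\]
At $q_0=\one/\sqrt m$ the bracket equals $[1-(m-1)\alpha]/m<0$. We fix $b,\delta>0$ such that it is at most $-b$ for $\|q-q_0\|\le\delta$, and consider the region
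\begin{equation}\label{eq_region}
\sigma>\sigma_0,\qquad \rho<\sqrt\sigma,\qquad \|q-q_0\|<\delta.
\end{equation}
For large $\sigma_0$, the eigenvalue $\sigma$ is simple there, so $\sigma$, $\rho$ and $q$ are smooth. From (\ref{eq_Hdot}) we obtain, with constants independent of $\sigma_0$,
\begin{align*}
\dot\sigma&=q^T\dot Hq\ge2b\sigma^3-O(\sigma^{5/2})\ge b\sigma^3,\\
\dot\rho&=-2\tr\{H'NH'\}+O(\sigma^2)=O(\sigma^2),\\
\|\dot q\|&\le\frac{\|(I-qq^T)\dot Hq\|}{\sigma-\rho}
\le\frac{2\sigma\|H'Nq\|+O(\sigma^2)}{\sigma-\rho}=O(\sigma^{3/2}).
\end{align*}
For large $\sigma_0$, both $\sigma$ and $\sqrt\sigma-\rho$ increase in the region. Moreover, $\|dq/d\sigma\|=O(\sigma^{-3/2})$, so the total change of $q$ is $O(\sigma_0^{-1/2})<\delta/2$.

A solution which starts in (\ref{eq_region}) with $\|q-q_0\|<\delta/2$ therefore never leaves the region. Because $\dot\sigma\ge b\sigma^3$, it diverges in finite time. These initial values form an open set, which contains $s\,v\one^T$ for large $s$.

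\subsection{Solutions on the Stiefel Manifold}

Tangent directions of the Stiefel manifold have the form $WA+W_\perp B$, where $A$ is skew-symmetric and $W_\perp$ completes $W$ to an orthogonal matrix. By (\ref{eq_Jalpha}), the derivative of $J_\alpha$ in such a direction is
\[
\tfrac{1+\alpha}2\langle K,A\rangle+\langle W_\perp^TCWN,B\rangle.
\]
On the manifold we have $F=\beta WK+W_\perp W_\perp^TCWN$. This is the gradient of $J_\alpha$ in the metric $\frac{1+\alpha}{2\beta}\|A\|^2+\|B\|^2$. By \textbf{Lemma \ref{lem_loj}}, every solution on the manifold converges to a critical point $\bar W$. At a critical point, $\beta\bar K=\bar W^TF(\bar W)=0$.

If $\bar H$ is not diagonal, we use the rotation (\ref{eq_givens}). It leaves $\|H\|$ unchanged and so increases $J_\alpha$ by $\frac{1+\alpha}2\bar H_{jk}^2\sin^22\theta$. Hence the Hessian of $J_\alpha$ has a positive eigenvalue. This argument does not require $\bar W\in\cS$, so it covers the additional fixed points mentioned by \citet{Moeller20b}.

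If $\bar H$ is diagonal, then $\bar N=\bar D$ is invertible and $\bar W\in\cS$. The computation of section \ref{sec_diag} applies with $r=m$. Unless $\bar W$ is a principal frame, the third line of (\ref{eq_spectrum}) contains a positive eigenvalue, and its eigenvector is tangent to the manifold.

So every critical point other than a principal frame is linearly unstable within the manifold. We apply \textbf{Lemma \ref{lem_null}} with $a=0$ in charts and repeat the covering argument of section \ref{sec_global}. It follows that these points together attract a set of volume zero.

\subsection{Summary}

\begin{theorem}\label{thm_large}
Let $C$ be positive definite and $\alpha\ge0$.
\begin{enumerate}
\item[(a)] M2S converges to a principal frame from almost every initial matrix in $\RR^{n\times m}$ if and only if $(m-1)\alpha\le1$. Otherwise there is a non-empty open set of initial matrices whose solutions diverge in finite time.
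\item[(b)] For all $\alpha\ge0$ and $\beta>0$, rule (\ref{eq_rule}) converges to a principal frame from almost every point of the Stiefel manifold. At every other critical point of $J_\alpha$ on the manifold, the Hessian has a positive eigenvalue.
\end{enumerate}
\end{theorem}

For $\alpha=0$ and distinct eigenvalues, the last statement gives the result of \citet{Moeller20a}. The convergence statement in (b) also covers his long rule NL, whose right-hand side on the manifold is twice that of NSE.

\section{Comparison of Convergence Speed}\label{sec_speed}

\subsection{Role of the Two Terms}

The weight factor of M2S acts in two places: it modifies the gain matrix $N$, and it raises $\beta$ to $1+\alpha$. By (\ref{eq_spectrum}), only the second change affects the asymptotic rate. By Theorem \ref{thm_all}, only the first can cause divergence. R2S with $\beta=1+\alpha$ therefore has the same Jacobian as M2S at every principal frame, and it converges from almost every initial matrix however large $\beta$ is.

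\subsection{Nearby Eigenvalues}

\citet{Moeller20a} observed slow convergence when two principal eigenvalues are close. Indeed, (\ref{eq_gamma}) contains the square of their difference. Under a non-degeneracy assumption, this happens for every smooth, fully symmetric rule.

Let $m\ge2$, and let $\dot W=\Phi(W,C)$ be a rule which is smooth in both arguments and vanishes at the principal frames. Assume that
\[
\Phi(UW\Xi,UCU^T)=U\,\Phi(W,C)\,\Xi
\]
for all orthogonal $U$ and all permutation matrices $\Xi$. Take
\[
C_\varepsilon=\diag\{\lambda+\varepsilon,\lambda-\varepsilon,\lambda_3,\ldots,\lambda_n\},\qquad \lambda>\lambda_3>\ldots>\lambda_n>0,
\]
and let $A(\varepsilon)$ be the Jacobian at the matrix $\bar W$ formed by the first $m$ coordinate vectors.

For $\varepsilon=0$, a circle of principal frames passes through $\bar W$, so $A(0)$ has the eigenvalue zero. Assume that it is algebraically simple, as it is for (\ref{eq_rule}). It then continues to a smooth eigenvalue $\nu(\varepsilon)$. Exchanging the first two rows and the first two columns leaves $\bar W$ unchanged and turns $C_\varepsilon$ into $C_{-\varepsilon}$. Hence $A(\varepsilon)$ and $A(-\varepsilon)$ are similar. So $\nu$ is even, and $\nu(\varepsilon)=O(\varepsilon^2)$.

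\section{Unresolved Issues}

\subsection{Major Issues}

We have only treated averaged rules. Online rules would require additional arguments, especially near the incomplete frames.

Away from the Stiefel manifold, NL is not of the form (\ref{eq_rule}), and we make no statement about it there.

For $(m-1)\alpha>1$, the divergent solutions of M2S constructed above start from large weights. We have not decided whether almost all small initial matrices lead to a principal frame.

\subsection{Minor Issues}

The rate $\gamma$ is asymptotic and does not bound the duration of the transient.

In the boundary case with repeated eigenvalues, we have only shown that the exceptional solutions approach an orbit. Their initial values belong to the null set of Theorem \ref{thm_main}.

\section{Conclusion}

The fully symmetric rules N2S and NSE perform PCA from almost every initial weight matrix, for any number of units and any covariance matrix of sufficient rank. They make the weight vectors orthonormal by themselves. For M2S, global convergence holds exactly up to the weight factor $1/(m-1)$. If only the rotation term is weighted, as in R2S, the asymptotic speed of M2S is retained and this restriction disappears.

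\appendix

\section{Lemmata}

\subsection{Bound on the Lyapunov Function}

\begin{lemma}\label{lem_bound}
Every $\bar W\in\cS$ has a neighborhood on which $L(W)-L(\bar W)\le c\,\|RP\|^2$.
\end{lemma}

\begin{proof}
By section \ref{sec_fp_solution}, $\bar P=C\bar\Pi$ for an orthogonal projector $\bar\Pi$ which commutes with $C$. Let $r$ be its rank. Near $\bar W$, the matrix $P$ has $r$ eigenvalues above $\lambda_n/2$, and the others lie in $[0,\lambda_n/4]$. Let $\Pi$ be the spectral projector for the first group. We write $\Pi'=I-\Pi$, $P'=P\Pi'$ and $e=\|RP\|$. For $W\to\bar W$ we have $\Pi\to\bar\Pi$ and $e\to0$. Moreover,
\begin{equation}\label{eq_RPi}
\|R\Pi\|\le2e/\lambda_n.
\end{equation}
Define $\psi(\Pi)=\|\Pi'C\Pi'\|^2$, so that $\psi(\bar\Pi)=L(\bar W)$. Since $0\preceq P'\preceq\lambda_nI\preceq C$,
\[
\|\Pi'R\Pi'\|^2=\psi(\Pi)-2\tr\{CP'\}+\tr\{P'^2\}\le\psi(\Pi).
\]
Therefore
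\begin{equation}\label{eq_Lpsi}
L=\|R\Pi\|^2+\|\Pi R\Pi'\|^2+\|\Pi'R\Pi'\|^2\le\psi(\Pi)+O(e^2).
\end{equation}

From $\Pi'C\Pi=\Pi'R\Pi$ and (\ref{eq_RPi}) we get $C\Pi-\Pi C=O(e)$. So $\Pi$ differs by $O(e)$ from its block-diagonal part with respect to the eigenspaces of $C$. The eigenvalues of that part lie within $O(e)$ of $0$ or $1$. Rounding them yields an orthogonal projector $\Pi_0$ which commutes with $C$ and satisfies $Z=\Pi-\Pi_0=O(e)$.

On projectors which commute with $C$, the function $\psi$ takes finitely many values. Since $\Pi_0\to\bar\Pi$, we have $\psi(\Pi_0)=L(\bar W)$ near $\bar W$. With $\Pi_0'=I-\Pi_0$,
\[
\psi(\Pi)=\psi(\Pi_0)-2\tr\{\Pi_0'Z\Pi_0'C^2\}+\tr\{ZCZC\}.
\]
Finally, $\Pi_0'Z=\Pi_0'\Pi$ implies $\Pi_0'Z\Pi_0'=\Pi_0'\Pi^2\Pi_0'=\Pi_0'Z^2\Pi_0'$. Thus $\psi(\Pi)=L(\bar W)+O(e^2)$, and the claim follows from (\ref{eq_Lpsi}).
\end{proof}

\subsection{Differential Equations}

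The following three lemmata are versions of known results. We include proofs of the forms used here.

\begin{lemma}\label{lem_loj}\footnote{See \citet{Huang01} for more general perturbations.}
Let $\phi$ be a real analytic function on a compact analytic Riemannian manifold. If $\dot q=\grad\phi(q)+\rho(t)$ with $\|\rho(t)\|\le be^{-\eta t}$ for some $b,\eta>0$, then $q(t)$ converges.
\end{lemma}

\begin{proof}
Let $g=\|\grad\phi(q)\|$ and $u=be^{-\eta t}$. Then
\[
\frac d{dt}\left[\phi(q)-\frac{u^2}{2\eta}\right]\ge g^2-gu+u^2\ge\tfrac14(g+u)^2.
\]
So $\phi(q)$ has a limit $\phi_\infty$, and $E=\phi_\infty-\phi(q)+u^2/(2\eta)$ decreases strictly to zero.

The gradient inequality of \citet{Loj65}, together with compactness, provides $\theta\in[\frac12,1)$ such that $|\phi-\phi_\infty|^\theta\le c\|\grad\phi\|$ wherever $|\phi-\phi_\infty|$ is small. For large $t$ we get $E^\theta\le c(g+u)$ and
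\[
-\frac d{dt}E^{1-\theta}\ge\frac{(1-\theta)(g+u)^2}{4E^\theta}\ge c(g+u)\ge c\|\dot q\|.
\]
The curve $q$ thus has finite length.
\end{proof}

\begin{lemma}\label{lem_null}\footnote{This is the cone argument of invariant manifold theory; see \citet{Shub87}.}
Let $f$ be a smooth vector field near $0\in\RR^k$ with $f(0)=0$, and let $a\in\RR$. Assume that $A=f'(0)$ has an eigenvalue with real part larger than $a$. Then, for every sufficiently small ball around $0$, the initial values whose solutions remain in the ball for all $t\ge0$ and are $O(e^{at})$ form a null set.
\end{lemma}

\begin{proof}
Choose $b>a$ which is smaller than the largest real part of an eigenvalue and different from all real parts. Split $\RR^k=U\oplus V$ into the invariant subspaces for the real parts above and below $b$. Then $U\ne\{0\}$. There are $\varepsilon>0$ and an inner product with $U\perp V$ such that
\[
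\langle Au,u\rangle\ge(b+\varepsilon)\|u\|^2\ \text{ on }U,\qquad
\langle Av,v\rangle\le(b-\varepsilon)\|v\|^2\ \text{ on }V.
\]
On a small ball, $f(z)-Az$ has Lipschitz constant at most $\varepsilon$ in this norm. Let $u+v$ be the difference of two solutions of the stated kind, and let $\chi=\|u\|^2-\|v\|^2$. Then
\[
\tfrac12\dot\chi\ge(b+\varepsilon)\|u\|^2-(b-\varepsilon)\|v\|^2-\varepsilon(\|u\|^2+\|v\|^2)=b\chi.
\]
If $\chi(0)>0$, then $\chi(t)\ge\chi(0)e^{2bt}$, which contradicts $\chi=O(e^{2at})$. Hence $\|u(0)\|\le\|v(0)\|$. The initial values thus form the graph of a Lipschitz map from a subset of $V$ to $U$, and this is a null set.
\end{proof}

\begin{lemma}\label{lem_slice}\footnote{This is the decomposition into a normal and a tangential vector field of \citet{Krupa90}.}
Let $\cG$ be a compact group of orthogonal maps of $\RR^k$, and let $F$ be a smooth vector field with $F(gz)=gF(z)$ for $g\in\cG$. Let $F(\bar z)=0$, and let $T$ be the tangent space of $\cG\bar z$ at $\bar z$. For every sufficiently small open ball $\Sigma$ around $\bar z$ in $\bar z+T^\perp$, the set $\cG\Sigma$ is an open neighborhood of the orbit, and for $y\in\Sigma$ the point $gy$ has distance $\|y-\bar z\|$ from the orbit. There is a smooth vector field $F_\Sigma$ on $\Sigma$ with $F_\Sigma(\bar z)=0$, and the following statements hold.
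\begin{enumerate}
\item[(a)] $F_\Sigma'(\bar z)$ is the restriction of $F'(\bar z)$ to $T^\perp$, followed by the orthogonal projection onto $T^\perp$. Its eigenvalues are those of $F'(\bar z)$ with $\dim T$ zeros removed.
\item[(b)] The solution of $\dot z=F(z)$ starting at $g(0)y(0)\in\cG\Sigma$ has the form $g(t)y(t)$ as long as it stays in $\cG\Sigma$. Here $\dot y=F_\Sigma(y)$, $g(t)\in\cG$ and $\dot g=O(\|y-\bar z\|)$.
\item[(c)] A $\cG$-invariant set $B\subset\cG\Sigma$ is null if $B\cap\Sigma$ is null in $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statements on $\cG\Sigma$ and on the distance follow from the tubular neighborhood theorem for the compact submanifold $\cG\bar z$. Choose a subspace $\mathfrak m$ of the Lie algebra of $\cG$ which is mapped bijectively onto $T$ by $A\mapsto A\bar z$. For $y$ near $\bar z$ we have $\RR^k=\mathfrak my\oplus T^\perp$. This defines a smooth decomposition
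\[
F(y)=A(y)\,y+F_\Sigma(y),\qquad A(y)\in\mathfrak m,\quad F_\Sigma(y)\in T^\perp,
\]
in which $A$ and $F_\Sigma$ vanish at $\bar z$.

Differentiation at $\bar z$ gives the first claim of (a). The second follows because $F$ vanishes on the orbit, so that $F'(\bar z)$ vanishes on $T$.

For (b), solve $\dot y=F_\Sigma(y)$ and $\dot g=gA(y)$. Then the derivative of $gy$ is $gF(y)=F(gy)$. By the distance formula, $y$ stays in $\Sigma$ as long as $gy$ stays in $\cG\Sigma$.

For (c), the maps $(A,y)\mapsto ge^Ay$ on $\mathfrak m\times\Sigma$ are local diffeomorphisms at $A=0$. Countably many of the resulting charts cover $\cG\Sigma$. In each of them, $B$ corresponds to a subset of the null set $\mathfrak m\times(B\cap\Sigma)$.
\end{proof}

\end{document}
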